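# Universality of Symplectic Neural Networks via Euler Polygons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the universal approximation theorem of Tapley (2024) for symplectic neural networks (SympNets). A block of layers is written exactly as one forward Euler step, and the theorem then follows from a single application of the Arzelà–Ascoli theorem. The proof uses no Gronwall inequality, no local or global error estimate for splitting methods and no Lipschitz constant. It works at the $C^1$ regularity for which the theorem is stated, where the earlier estimates are unavailable. Two examples show that the standing conventions behind the theorem cannot be dropped.

**Keywords:** Symplectic Neural Networks; Universal Approximation; Hamiltonian Flows; Splitting Methods; Euler Polygons.

## 1 Introduction

One way to make a neural network respect the geometry of a physical system is to build each layer from a map that already does so. For Hamiltonian mechanics, the natural building blocks are exact Hamiltonian flows. With $x=(p,q)\in\mathbb R^{2n}$, a Hamiltonian $H$ defines the ordinary differential equation (ODE)

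$$
\dot x=X_H(x):=J\nabla H(x),\qquad J=\begin{pmatrix}0&-I\\ I&0\end{pmatrix}, \tag{1}
$$

whose time-$t$ flow we denote by $\phi^H_t$. A SympNet composes such flows, with Hamiltonians drawn from a fixed set $\mathcal H$. The main theorem of Tapley (2024, Section 2.1.2 and Appendix A) says that SympNets approximate every Hamiltonian flow when the span of $\mathcal H$ is dense in $C^1$.

Our aim is to prove this theorem with as little machinery as possible. The idea is that a network which repeats one block of layers *is* the forward Euler method for some vector field. Density lets us place that field uniformly close to $X_H$, and compactness does the rest. The contributions are as follows.

- We prove the theorem in two short steps, for $C^1$ targets and $C^1$ layers (Theorem 3 and Appendix A).
- We show by counterexamples why its hypotheses must be read as they are here (Proposition 4).
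- We recover the universality of P-SympNets and R-SympNets (Corollary 6).

### 1.1 Previous Work and Motivation

Turaev (2002) showed that compositions of Hénon-like maps approximate symplectic maps, and Jin et al. (2020) used this to prove that the original SympNets are universal. For a general set $\mathcal H$, Tapley (2024) follows Celledoni et al. (2023). One chooses a sum $G=G_1+\dots+G_l$ close to $H$ and makes two comparisons,

$$
\phi^H_h\;\approx\;\phi^G_h\;\approx\;\big(\phi^{G_l}_{h/m}\circ\dots\circ\phi^{G_1}_{h/m}\big)^m. \tag{2}
$$

The first rests on Gronwall's inequality. The second combines the local error of Lie–Trotter splitting with the global convergence theorem for one-step methods.

Closely related arguments appear in Li et al. (2023), Berger and Turaev (2022, Proposition 2.1) and Cai and Duan (2025). The most concise version we know is Cai and Tai (2026, Lemma 3.3, parts (1) and (4)), which treats locally Lipschitz fields. It keeps both comparisons, each with its own stability estimate and exit-time argument. Beauchard et al. (2024, Lemma A.6) give a short proof of the second comparison for $C^1$ vector fields.

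The middle term of (2) is also an obstacle when Hamiltonians are only $C^1$. As a toy example, take $G_1=\frac12p^2$ and $G_2=-|q|^{3/2}$. Each generates an explicit shear flow. Their sum has no uniquely defined flow, since both $q=0$ and $q=t^4/64$ start from rest at the origin. This is the dome of Norton (2008). Our proof never forms the middle term.

The tools we use are classical. Writing a one-step method through its increment function is standard (Henrici, 1962), as is viewing a product formula as a consistent algorithm (Chorin et al., 1978). Compactness of Euler polygons is the usual route to the existence theorem of Peano (1890). For dependence on the vector field under continuity alone, see Kamke (1929) and Hartman (1964, Chapter II). What we add is the observation that this one compactness argument, applied directly to the networks, replaces both comparisons in (2).

Section 2 states the theorem and discusses its hypotheses. Section 3 applies it to ridge layers, and Section 4 concludes. The main proof is in Appendix A and uses none of our other results.

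## 2 Approximating a Hamiltonian Map

### 2.1 Flows, Networks and Density

All Hamiltonians are $C^1$, and $h>0$ is fixed. The word *flow* has its usual meaning: for the initial points and times in question, $t\mapsto\phi^H_t(x)$ is the unique solution of (1) starting at $x$, and it is jointly continuous in $(t,x)$.

**Definition 1 (SympNet).** Let $\mathcal H=\{H^\theta\mid\theta\in\Theta\}\subset C^1(\mathbb R^{2n})$ be a set of Hamiltonians with globally defined flows. A *SympNet over $\mathcal H$* is a map

$$
\Phi=\phi_h^{H^\theta_k}\circ\dots\circ\phi_h^{H^\theta_1},\qquad H^\theta_1,\dots,H^\theta_k\in\mathcal H .
$$

The set $\mathcal H$ is *scale invariant* if it is closed under multiplication by real numbers.

**Definition 2 (Density).** Let $K\subset\mathbb R^{2n}$ be compact. A set $V\subset C^1(\mathbb R^{2n})$ is *dense in $C^1(K)$* if, for each $C^1$ function $F$ defined near $K$ and each $\delta>0$, some $G\in V$ satisfies $|G-F|+\|\nabla G-\nabla F\|<\delta$ on $K$.

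### 2.2 Universal Approximation

**Theorem 3 (Universal approximation of Hamiltonian flows).** *Let $\Omega\subset\mathbb R^{2n}$ be compact, and let $H$ be a $C^1$ Hamiltonian whose flow is defined on $\Omega$ up to time $h$. Let $K$ be any compact neighborhood, within the domain of $H$, of*

$$
\Gamma=\{\phi^H_t(x)\mid x\in\Omega,\ 0\le t\le h\}.
$$

*Suppose that $\mathcal H$ is scale invariant and $\operatorname{span}\mathcal H$ is dense in $C^1(K)$. Then for every $\epsilon>0$ there is a SympNet $\Phi$ over $\mathcal H$ such that*

$$
\|\Phi(x)-\phi^H_h(x)\|<\epsilon\qquad\text{for all }x\in\Omega .
$$

Appendix A contains the proof. In particular, if $\operatorname{span}\mathcal H$ is $C^1$-dense on compact sets, then every Hamiltonian flow is approximated on every compact set on which it is defined. The time $h$ need not be small.

### 2.3 The Role of the Hypotheses

Theorem 3 spells out three points that Tapley (2024) leaves to the surrounding text. First, the network depends on $\epsilon$. Second, $\mathcal H$ is scale invariant, a convention adopted in Section 2.2 of that paper and used in its proof. Third, density is needed around the trajectories. That paper works with families that are dense on all compact sets, although its displayed theorem names only $\Omega$.

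Some condition beyond $\Omega$ is plainly required. Smooth Hamiltonians supported in the ball of radius two are dense in $C^1$ of the unit ball, yet their flows cannot approximate a long translation of it. The next result shows that confining the trajectories to $\Omega$ does not remove this need, and that scale invariance cannot simply be omitted.

**Proposition 4 (The conventions cannot be dropped).**

*(i) There is a set $\mathcal H$ of polynomials, with span dense in $C^1(K)$ for every compact $K$, over which every SympNet is the identity.*

*(ii) For $n=2$, there are a compact set $\Omega$, a linear space $\mathcal H$ of smooth Hamiltonians that is dense in $C^1(\Omega)$, and a quadratic $H$ with $\phi^H_t(\Omega)\subset\Omega$ for all $t\ge0$, such that $\phi^H_h$ is not a uniform limit on $\Omega$ of SympNets over $\mathcal H$.*

The examples are constructed in Appendix B.

## 3 Symplectic Neural Networks with Ridge Layers

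Since $w^TJw=0$, a ridge Hamiltonian $\alpha(w^Tx)$ with $\alpha\in C^1(\mathbb R)$ conserves $w^Tx$. Its flow is therefore

$$
x\mapsto x+t\,\alpha'(w^Tx)Jw. \tag{3}
$$

The P-SympNets of Tapley (2024) take $\alpha$ to be a polynomial, and the R-SympNets take $\alpha(z)=\sum_ia_i\sigma(z+b_i)$. We recall the relevant density results.

**Lemma 5.** *Each of the following sets has a span that is dense in $C^1(K)$ for every compact $K\subset\mathbb R^{2n}$.*

*(i) The functions $\alpha(w^Tx)$, where $w\in\mathbb R^{2n}$ and $\alpha$ is a polynomial (Pinkus, 2015, Proposition 5.19, together with the $C^1$-density of polynomials).*

*(ii) The functions $\sigma(w^Tx+b)$, where $w\in\mathbb R^{2n}$, $b\in\mathbb R$ and $\sigma\in C^1(\mathbb R)$ is a fixed bounded, non-constant function (Hornik, 1991).*

**Corollary 6.** *P-SympNets of unrestricted degree, and R-SympNets with $\sigma$ as in Lemma 5, approximate the time-$h$ flow of any $C^1$ Hamiltonian uniformly on any compact set on which it is defined.*

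**Proof.** Both families are scale invariant and have global flows by (3). Lemma 5 supplies the density required by Theorem 3. ∎

## 4 Discussion and Conclusion

Universality rests on two facts. The average velocity of a short block of layers is close to the sum of the layer velocities, and a limit of Euler polygons solves the limiting ODE. Neither fact involves a derivative of a vector field, which is why $C^1$ Hamiltonians suffice.

Compactness gives no convergence rate. If $X_H$ is Lipschitz, as the earlier proofs assume, one recursion can replace the compactness step and gives an explicit bound (Remark 7). The layers still need only be generated by $C^1$ Hamiltonians. Bounding the depth would also require quantitative information about $\mathcal H$, which we have not addressed.

## Appendix A. Proof of Theorem 3

**Step 1: a block of layers is an Euler step.** Let $\delta>0$. By density and scale invariance, there are $G_1,\dots,G_l\in\mathcal H$ with $\|\sum_iX_{G_i}-X_H\|<\delta$ on $K$. Put $z_0=x$ and $z_i=\phi^{G_i}_\tau(z_{i-1})$. Adding the displacements $z_i-z_{i-1}$ gives the identity

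$$
\phi^{G_l}_\tau\circ\dots\circ\phi^{G_1}_\tau(x)=x+\tau\,v(\tau,x),
\qquad
v(\tau,x)=\sum_{i=1}^l\int_0^1X_{G_i}\big(\phi^{G_i}_{s\tau}(z_{i-1})\big)\,\mathrm ds. \tag{4}
$$

The function $v$ is continuous and $v(0,\cdot)=\sum_iX_{G_i}$. As $K$ is compact, we can choose an integer $m$ so large that $\tau=h/m$ satisfies

$$
\tau<\delta\qquad\text{and}\qquad\|v(\tau,\cdot)-X_H\|<\delta\ \text{ on }K. \tag{5}
$$

Since $\phi^{G_i}_{h/m}=\phi_h^{G_i/m}$, the $m$-th iterate of (4) is a SympNet. For $\delta=1/j$, call this SympNet $\Phi_j$, its step $\tau_j$, and its field $v_j=v(\tau_j,\cdot)$.

**Step 2: the Euler polygons converge.** Choose a continuous $\chi:\mathbb R^{2n}\to[0,1]$ that vanishes outside $K$ and equals $1$ on an open set $U\supset\Gamma$. By (5), $\chi v_j\to\chi X_H$ uniformly on $\mathbb R^{2n}$. The limit, extended by zero outside $K$, is bounded and uniformly continuous.

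Let $x_j\in\Omega$ be a point where $\|\Phi_j-\phi_h^H\|$ is largest. Let $y_j$ be the Euler polygon of $\chi v_j$ with step $\tau_j$ and initial point $x_j$, so that

$$
y_j(t)=x_j+\int_0^t(\chi v_j)\big(y_j(\tau_j\lfloor s/\tau_j\rfloor)\big)\,\mathrm ds,\qquad 0\le t\le h. \tag{6}
$$

These curves start in $\Omega$ and have uniformly bounded speed. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a curve $y$ with $x:=y(0)\in\Omega$. The integrands in (6) then converge uniformly too, so $\dot y=(\chi X_H)(y)$.

Up to and including a first exit time from $U$, the curve $y$ solves (1), and hence equals $\phi^H_t(x)\in\Gamma\subset U$. So there is no exit, and $y(t)=\phi_t^H(x)$ on $[0,h]$.

For large $j$ in the subsequence, $y_j$ therefore lies in $U$, where $\chi=1$. Its vertices are then the iterates of (4), and $y_j(h)=\Phi_j(x_j)$. Along the subsequence,

$$
\max_\Omega\|\Phi_j-\phi^H_h\|=\|y_j(h)-\phi^H_h(x_j)\|\longrightarrow\|y(h)-\phi^H_h(x)\|=0.\qquad ∎
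$$

**Remark 7 (Lipschitz targets).** If $X_H$ is $L$-Lipschitz and bounded by $M$ on $K$, Step 2 can be replaced as follows. Let $e_i$ be the distance between $\phi^H_{i\tau}(x)$ and the $i$-th iterate of $x\in\Omega$ under (4). Whenever that iterate lies in $K$, (5) gives

$$
e_{i+1}\le(1+L\tau)e_i+\tau(\delta+LM\tau).
$$

Set $\eta=he^{Lh}(\delta+LM\tau)$, and take $\delta$ so small that $\eta<\operatorname{dist}(\Gamma,\mathbb R^{2n}\setminus K)$. Induction from $e_0=0$ keeps the iterates in $K$ and yields $e_i\le\eta$ for all $i\le m$.

## Appendix B. Proof of Proposition 4

**Case (i).** For $w\ne0$ and a polynomial $\alpha$, the map $\psi(x)=x+\alpha(w^Tx)Jw$ is a symplectic diffeomorphism by (3). Let $\mathcal H$ consist of the functions

$$
G_{w,\alpha}(x)=\frac{\pi}{h}\,\|x+\alpha(w^Tx)Jw\|^2 .
$$

The flow of $G_{w,\alpha}$ is $\psi^{-1}\circ e^{2\pi tJ/h}\circ\psi$, which is the identity at $t=h$. On the other hand,

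$$
G_{w,\alpha}+G_{w,-\alpha}-2G_{w,0}=\frac{2\pi}{h}\|w\|^2\alpha(w^Tx)^2 .
$$

Since $4\alpha=(\alpha+1)^2-(\alpha-1)^2$, the span of $\mathcal H$ contains every ridge polynomial. It is dense by Lemma 5(i).

**Case (ii).** We combine the Hamiltonian lift $p^Ta(q)$ of a vector field $a$ with the familiar volume obstruction for divergence-free fields (see, e.g., Cai and Duan, 2025, Example 2.7). Let $C\subset[0,1]$ be compact and nowhere dense, with Lebesgue measure $|C|>0$. Set

$$
Q=C\times[0,1],\qquad \Omega=\{(0,q)\mid q\in Q\},\qquad H=-p_2q_2,
$$

$$
\mathcal H=\{p^Ta(q)+b(q)\mid a\in C_c^\infty(\mathbb R^2,\mathbb R^2),\ \operatorname{div}a=0,\ b\in C_c^\infty(\mathbb R^2)\}.
$$

On $\Omega$, the flow of $H$ keeps $p=0$ and sends $(q_1,q_2)$ to $(q_1,e^{-t}q_2)$. Thus it maps $\Omega$ into itself for $t\ge0$.

*Approximation fails.* A member of $\mathcal H$ gives $\dot q=a(q)$ and an equation that is affine in $p$, so its flow is global. Every SympNet therefore acts on $q$ by an area-preserving diffeomorphism $\psi$. If its error on $\Omega$ is below $\epsilon$, then $\psi(Q)$ lies in the $\epsilon$-neighborhood of $C\times[0,e^{-h}]$. The area of this neighborhood tends to $e^{-h}|C|$ as $\epsilon\to0$, whereas $\psi(Q)$ has area $|C|$. So $\epsilon$ cannot be arbitrarily small.

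*Density holds.* It suffices to approximate a polynomial $F(p,q)$. Choose $b(q)=F(0,q)$ near $Q$, and put $u(q)=\nabla_pF(0,q)$. On $\Omega$, the difference $p^Ta+b-F$ and its $q$-gradient vanish, and its $p$-gradient is $a-u$. It remains to approximate $u$ uniformly on $Q$ by divergence-free fields.

As $C$ is compact and nowhere dense, it is covered by finitely many disjoint closed intervals of positive length less than $\delta$. On each interval put $r(t)=t-c$, where $c$ is the left endpoint, and extend $r$ smoothly to $\mathbb R$. Then $|r|<\delta$ and $r'=1$ on $C$. Take a polynomial $s_0$ with $-\partial_2s_0=u_1$, and define

$$
g=u_2-\partial_1s_0,\qquad s=s_0+r(q_1)\,g,\qquad a=(-\partial_2s,\ \partial_1s),
$$

where $s$ is cut off outside a neighborhood of $Q$ to give it compact support. Then $\operatorname{div}a=0$, and on $Q$

$$
a-u=r(q_1)\,(-\partial_2g,\ \partial_1g).
$$

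Since $g$ does not depend on $\delta$, this tends to zero uniformly as $\delta\to0$. ∎
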